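\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\verts}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\graph}{\mathcal{G}}
\newcommand{\hyb}{\mathcal{H}}
\newcommand{\kyb}{\mathcal{K}}
\newcommand{\attr}{\mathcal{A}}
\newcommand{\statespc}{\mathcal{X}}
\newcommand{\lap}{\mathsf{L}}
\newcommand{\fmat}{\mathsf{F}}
\newcommand{\mmat}{\mathsf{M}}
\newcommand{\emat}{\mathsf{E}}
\newcommand{\jmat}{\mathsf{J}}
\newcommand{\WV}{\mathsf{V}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Consensus over Clustered Networks:\\ A Short Stability Proof Using Saturated Timers}
\author{Claude}
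\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a clustered network can reach consensus from output measurements taken at times set by independent timers.
For identical linear agents on a static, undirected, connected graph, Zegers and Phillips proved that a timer-dependent matrix inequality makes the consensus set of their hybrid closed loop globally exponentially stable.
This note gives a short, self-contained proof of that theorem, with the same hypothesis and the same constants.
The sum of the timers, each saturated at the shortest sampling period and normalized, is bounded, falls at a bounded rate, and rises by exactly one at every jump.
Weighting the quadratic Lyapunov function by an exponential of this sum makes it contract during both flows and jumps, so jumps never have to be counted.
Under the same hypothesis, subtracting a multiple of the sum gives input-to-state stability with respect to measurement noise, with a smaller gain and without any series estimate.
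\end{abstract}

\noindent\textbf{Keywords:} Multi-Agent Systems; Asynchronous Sampling; Hybrid Systems; Strict Lyapunov Functions

\section{Introduction}

\subsection{Motivation}
Sampled-data networks evolve in hybrid time $(t,j)$, where $t$ is ordinary time and $j$ is the number of sampling events so far.
Exponential stability asks for decay in $t+j$, but the natural Lyapunov function only certifies decay in $t$.
The usual remedy is to study how sampling events are distributed along a solution.
With many independent timers this is cumbersome, since events can interleave in any order and can coincide.
Our aim is to remove that step from the main result of Zegers and Phillips~\cite[Theorem~1]{ZP}.

\subsection{Background}
We work in the hybrid systems framework of~\cite{GST}.
Quadratic Lyapunov functions with exponential timer weights are used in~\cite{FGST} for an observer with one timer.
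There, a separate lemma converts decay in $t$ into decay in $t+j$, and noise is handled by bounding a series over the jump times.
Networks with asynchronous timers are treated in~\cite{LPS}, whose Lemma~3.5 is the model for the jump count in~\cite{ZP}.

A second line of work starts from an average dwell-time condition~\cite{HM}.
Once solutions are known to satisfy such a condition, an auxiliary clock encoding it can be appended to the state~\cite{CTG}.
Multiplying a Lyapunov function by an exponential of this clock trades decay during flows for decay at jumps; see~\cite{LNT,MYL}, and~\cite{CMI} for an application to synchronization.
The exponential weighting used below is borrowed from these works.

\subsection{Comparison to Previous Work}
The proof in~\cite{ZP}, which is the only earlier proof of the theorem that we know of, rests on~\cite[Lemma~3]{ZP}.
That lemma derives completeness from a general existence result~\cite[Proposition~2.10]{GST}, and relates $j$ to $t$ by a case analysis of the timers.
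A quadratic function $V$ is then integrated along solutions, the resulting bound in $t$ is converted into one in $t+j$, and a further argument bounds the control inputs.
The robustness result~\cite[Theorem~2]{ZP} needs a second analysis of the jump times, in which they are grouped into batches and a series is summed.

We keep $V$ and its flow and jump estimates from~\cite{ZP}, as the hypothesis is itself a statement about $V$.
The jump count, the conversion between time variables, and the series are all eliminated.
Completeness and boundedness of the inputs are read off from explicit formulas, and no result from the literature is invoked in the proofs.

\subsection{Proof Strategy Description \& Contributions}
Suppose there are $N^\ast$ countdown timers $\theta_i$, each of which is reset to at least $T_{\min}>0$ when it expires.
The argument is built on the function
\[
s(\theta)=\sum_{i=1}^{N^\ast}\min\{\theta_i/T_{\min},1\}.
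\]
The point is that $N^\ast-s$ already behaves as an average dwell-time clock, while being a function of the existing state.
Thus, no dwell-time bound has to be established first, and no state has to be added.
Assuming the matrix inequality of~\cite{ZP} for all timer values, we obtain:
\begin{enumerate}
\item global exponential stability with exactly the constants of~\cite[Theorem~1]{ZP}, from one strict Lyapunov function of the form $\exp(-cs)V$;
\item the input-to-state stability bound of~\cite[Theorem~2]{ZP} with smaller constants, from the same computation.
\end{enumerate}

\subsection{Organization}
Sections~\ref{sec:prelim}--\ref{sec:model} recall the setting and the closed loop of~\cite{ZP}.
The main theorem is proved in Section~\ref{sec:stab}, and noise is treated in Section~\ref{sec:rob}.
Section~\ref{sec:disc} records two by-products.

\section{Preliminaries}\label{sec:prelim}

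\subsection{Notation}
We write $[k]\coloneqq\{1,\dots,k\}$, $1_k$ for the all-ones vector, $I_k$ for the identity matrix, and $\otimes$ for the Kronecker product.
Stacked column vectors are written $(x,y)$ or $(x_p)_{p}$.
The Euclidean norm is $\Vert\cdot\Vert$, and $\vert\xi\vert_\attr$ is the distance from $\xi$ to a set $\attr$.
Symmetric matrices are compared in the semidefinite order, and $\lambda_{\min}$, $\lambda_{\max}$ are their extreme eigenvalues.

\subsection{Cluster and Inter-Cluster Sub-Graphs}
Let $\graph=(\verts,\edges)$ be a static, undirected, connected graph on $\verts=[N]$, $N\geq2$, whose nodes are partitioned into connected clusters.
Let $\edges_0$ consist of the edges lying inside a cluster.
Number the pairs of adjacent clusters by $r\in[M^\ast]$, and let $\edges_r$ consist of the edges joining the two clusters of pair $r$; these edges form inter-cluster $r$.
For $0\leq r\leq M^\ast$, let $\lap_r$ be the Laplacian of $(\verts,\edges_r)$, so that $\lap=\sum_r\lap_r$ is the Laplacian of $\graph$.

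Let the columns of $\WV\in\RR^{N\times(N-1)}$ be an orthonormal basis of the orthogonal complement of $1_N$.
(In~\cite{ZP} they are eigenvectors of $\lap$; any choice is allowed here.)
Since $\lap_r1_N=0$, we have $\lap_r=\lap_r\WV\WV^\top$.

\subsection{Hybrid Systems}
A hybrid system flows by $\dot\xi=f(\xi)$ on a set $C$ and jumps by $\xi^+\in G(\xi)$ on a set $D$.
A solution $\phi$ starts in $C\cup D$ and is defined on a union of sets $[t_j,t_{j+1}]\times\{j\}$, where $0=t_0\leq t_1\leq\cdots$ and the last interval, if there is one, may be open on the right.
On each interval, $\phi(\cdot,j)$ is locally absolutely continuous, with $\phi\in C$ and $\dot\phi=f(\phi)$ almost everywhere.
At each jump, $\phi(t_{j+1},j)\in D$ and $\phi(t_{j+1},j+1)\in G(\phi(t_{j+1},j))$.
A solution is \emph{maximal} if it has no proper extension, and \emph{complete} if its domain is unbounded.

\begin{definition}[\cite{TFZ,ZP}]
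A closed set $\attr$ is \emph{globally exponentially stable} (GES) if all maximal solutions $\phi$ are complete and, for some $\kappa,\alpha>0$ independent of $\phi$,
\begin{equation}\label{eq:GES}
\vert\phi(t,j)\vert_\attr\leq\kappa\exp(-\alpha(t+j))\,\vert\phi(0,0)\vert_\attr\qquad\text{for all }(t,j)\in\dom\phi.
\end{equation}
\hfill$\triangle$
\end{definition}

For an input $\delta$ defined on $\dom\phi$, let $\vert\delta\vert_\infty$ be the larger of the essential supremum of $\Vert\delta\Vert$ during flows and its supremum over the points at which jumps occur~\cite{CT}.
If~\eqref{eq:GES} holds for all solution pairs $(\phi,\delta)$ once a fixed multiple of $\vert\delta\vert_\infty$ is added to its right-hand side, then the system is \emph{input-to-state stable} (ISS) with respect to $\attr$.

\section{Problem Formulation}
Agent $p\in\verts$ obeys
\[
\dot x_p=Ax_p+Bu_p,\qquad y_p=Hx_p,
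\]
with $x_p\in\RR^n$, $u_p\in\RR^d$, and $y_p\in\RR^m$.
Put $x\coloneqq(x_p)_{p\in\verts}$, $u\coloneqq(u_p)_{p\in\verts}$, and $x^\circ\coloneqq(\WV^\top\otimes I_n)x$.
By the choice of $\WV$, the distance from $x$ to the subspace $\{x_1=\dots=x_N\}$ equals $\Vert x^\circ\Vert$.
The task is to certify that the controller of~\cite{ZP}, described next, drives $x^\circ$ to zero exponentially with bounded inputs.

\section{Hybrid System Modeling}\label{sec:model}

\subsection{Timer Mechanisms}
There are $N^\ast\coloneqq N+M^\ast$ timers: $\theta_p$ for agent $p$, and $\theta_{N+r}$ for inter-cluster $r$.
Timer $i$ has parameters $0<a_i\leq b_i$.
It counts down in $[0,b_i]$ at unit speed, and on reaching $0$ it is reset to any point of $[a_i,b_i]$.
Let
\[
\Theta\coloneqq\prod_{i\in[N^\ast]}[0,b_i],\qquad b\coloneqq(b_i)_{i\in[N^\ast]},\qquad T_{\min}\coloneqq\min_{i\in[N^\ast]}a_i.
\]
In the notation of~\cite{ZP}, $\theta=(\tau,\rho)$, $[a_p,b_p]=[T_1^p,T_2^p]$, and $[a_{N+r},b_{N+r}]=[T_3^r,T_4^r]$.

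\subsection{Consensus Controller}
Agent $p$ stores $\eta_p,\zeta_{pr}\in\RR^m$ for $r\in[M^\ast]$.
With constant gain matrices $K_u$, $K_{\eta,p}$, and $K_{\zeta,pr}$, it runs
\[
u_p=K_u\Big(\eta_p+\sum_{r\in[M^\ast]}\zeta_{pr}\Big),\qquad\dot\eta_p=K_{\eta,p}\eta_p,\qquad\dot\zeta_{pr}=K_{\zeta,pr}\zeta_{pr}.
\]
Timer $p$ refreshes $\eta_p$, and timer $N+r$ refreshes $\zeta_r\coloneqq(\zeta_{pr})_{p\in\verts}$, according to
\[
\eta_p^+=\sum_{q\colon(p,q)\in\edges_0}(y_q-y_p),\qquad\zeta_{pr}^+=\sum_{q\colon(p,q)\in\edges_r}(y_q-y_p).
\]
Let $w\coloneqq(\eta_1,\dots,\eta_N,\zeta_1,\dots,\zeta_{M^\ast})$, which has one block for each timer.
Then $\dot w=Kw$, where $K$ is the block diagonal matrix of the gains $K_{\eta,p}$ and $K_{\zeta,pr}$, and $u=\jmat w$, where $\jmat\coloneqq1_{M^\ast+1}^\top\otimes I_N\otimes K_u$.

\subsection{Closed-Loop System}
Stacked over $p$, the above sums over $\edges_r$ equal $-(\lap_r\otimes H)x=-(\lap_r\WV\otimes H)x^\circ$.
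Let $\emat$ be the vertical stack of the matrices $\lap_r\WV\otimes H$ for $0\leq r\leq M^\ast$, and define the sampling error
\[
e=(e_1,\dots,e_{N^\ast})\coloneqq w+\emat x^\circ,
\]
partitioned like $w$.
A refresh by timer $i$ then amounts to setting $e_i$ to zero.
For $z\coloneqq(x^\circ,e)$, we have
\begin{equation}\label{eq:input}
u=\jmat\begin{bmatrix}-\emat&I\end{bmatrix}z,
\end{equation}
and changing variables from $(x^\circ,w)$ to $z$ gives $\dot z=\fmat z$ with
\[
\fmat\coloneqq
\begin{bmatrix}I&0\\\emat&I\end{bmatrix}
\begin{bmatrix}I_{N-1}\otimes A&(\WV^\top\otimes B)\jmat\\0&K\end{bmatrix}
\begin{bmatrix}I&0\\-\emat&I\end{bmatrix}.
\]
This is the matrix $\fmat$ of~\cite{ZP} in factored form; there, $e$ is written $(\tilde\eta,\tilde\zeta)$ and $\emat$ is the stack of $\mathsf{C}$ and $\mathsf{I}$.

The closed loop $\hyb$ has state $\xi=(z,\theta)$ in $\statespc\coloneqq\RR^{n(N-1)+mN(M^\ast+1)}\times\Theta$.
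Its flow set is $C=\statespc$, its jump set is $D=\{\xi\in\statespc\colon\min_i\theta_i=0\}$, and its dynamics are
\begin{equation}\label{eq:H}
\begin{aligned}
&\text{flow:}&&\dot z=\fmat z,\quad\dot\theta=-1_{N^\ast};\\
&\text{jump:}&&e_i^+=0,\quad\theta_i^+\in[a_i,b_i]\quad\text{for one index $i$ with $\theta_i=0$}.
\end{aligned}
\end{equation}
A jump leaves all other components unchanged, so timers that expire together jump one after another.
The consensus set is $\attr\coloneqq\{0\}\times\Theta$, and $\vert\xi\vert_\attr=\Vert z\Vert$ on $\statespc$.
Only~\eqref{eq:input} and~\eqref{eq:H} are used from here on; the entries of $\fmat$, $\emat$, and $\jmat$ play no role.

\section{Stability Analysis}\label{sec:stab}
Take $\sigma>0$ and symmetric positive definite matrices $P_1,Q_1,\dots,Q_{N^\ast}$ whose sizes match $x^\circ,e_1,\dots,e_{N^\ast}$.
(In~\cite{ZP}, $Q_p=P_{2,p}$ and $Q_{N+r}=P_{3,r}$.)
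Define
\[
\begin{aligned}
Q(\theta)&\coloneqq\diag\big(\exp(\sigma\theta_1)Q_1,\dots,\exp(\sigma\theta_{N^\ast})Q_{N^\ast}\big),\qquad P(\theta)\coloneqq\diag(P_1,Q(\theta)),\\
\mmat(\theta)&\coloneqq\fmat^\top P(\theta)+P(\theta)\fmat-\sigma\diag(0,Q(\theta)),\\
\alpha_1&\coloneqq\lambda_{\min}(P(0)),\qquad\alpha_2\coloneqq\lambda_{\max}(P(b)),\qquad\mu\coloneqq-\max_{\theta\in\Theta}\lambda_{\max}(\mmat(\theta)).
\end{aligned}
\]
Since $P$ is nondecreasing in each timer, $\alpha_1I\leq P(\theta)\leq\alpha_2I$ on $\Theta$.
Since $\Theta$ is compact and $\mmat$ is continuous, $\mu>0$ whenever $\mmat$ is negative definite throughout $\Theta$.

\begin{theorem}[{\cite[Theorem~1]{ZP}}]\label{thm:GES}
Suppose that $\mmat(\theta)<0$ for all $\theta\in\Theta$.
Then $\attr$ is GES for $\hyb$.
More precisely, for each $\varepsilon\in(0,1)$, the bound~\eqref{eq:GES} holds with
\[
\kappa=\sqrt{\frac{\alpha_2}{\alpha_1}\exp\left(\frac{(1-\varepsilon)\mu T_{\min}}{\alpha_2}\right)},\qquad
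\alpha=\frac12\min\left\{\frac{\varepsilon\mu}{\alpha_2},\frac{(1-\varepsilon)\mu T_{\min}}{\alpha_2N^\ast}\right\}.
\]
In addition, every input $u_p$ is bounded along every solution.\hfill$\triangle$
\end{theorem}

\begin{proof}
Set $\lambda\coloneqq\mu/\alpha_2$ and $c\coloneqq(1-\varepsilon)\lambda T_{\min}/N^\ast$, so that $2\alpha=\min\{\varepsilon\lambda,c\}$ and $\kappa^2=(\alpha_2/\alpha_1)\exp(cN^\ast)$.
On $\statespc$, define the locally Lipschitz functions
\[
V\coloneqq z^\top P(\theta)z,\qquad s\coloneqq\sum_{i\in[N^\ast]}\min\{\theta_i/T_{\min},1\},\qquad W\coloneqq\exp(-cs)V.
\]
Because $0\leq s\leq N^\ast$,
\begin{equation}\label{eq:sandwich}
\alpha_1\exp(-cN^\ast)\Vert z\Vert^2\leq W\leq\alpha_2\Vert z\Vert^2.
\end{equation}
Almost everywhere during flows, $\dot V=z^\top\mmat(\theta)z\leq-\mu\Vert z\Vert^2\leq-\lambda V$ and $\dot s\geq-N^\ast/T_{\min}$. Hence
\begin{equation}\label{eq:flow}
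\dot W\leq(-\lambda+cN^\ast/T_{\min})W=-\varepsilon\lambda W\leq-2\alpha W.
\end{equation}
A jump of timer $i$ deletes the term $e_i^\top Q_ie_i$ from $V$ and raises the $i$th term of $s$ from $0$ to $1$.
Hence $V^+\leq V$, $s^+=s+1$, and
\begin{equation}\label{eq:jump}
W^+\leq\exp(-c)W\leq\exp(-2\alpha)W.
\end{equation}
By~\eqref{eq:flow} and~\eqref{eq:jump}, $\exp(2\alpha(t+j))W(\phi(t,j))$ is nonincreasing along any solution $\phi$.
With~\eqref{eq:sandwich}, this gives~\eqref{eq:GES}.
By~\eqref{eq:input}, $u$ is a linear function of $z$, so it is bounded and in fact decays exponentially.

Finally, suppose that $\dom\phi$ is bounded.
Then $\phi$ has a last flow interval, possibly of length zero, which starts at some $(z,\theta)\in\statespc$.
On that interval $\phi$ follows the curve $h\mapsto(\exp(h\fmat)z,\ \theta-h1_{N^\ast})$, $h\geq0$.
This curve lies in $C$ exactly for $h\leq\min_i\theta_i$, and lies in $D$ at $h=\min_i\theta_i$.
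Following it to that point and jumping once properly extends $\phi$.
Therefore, maximal solutions are complete.
\end{proof}

\section{Robustness}\label{sec:rob}
In the perturbed system $\kyb$ of~\cite{ZP}, measurement noise is added to each refreshed estimate.
Flows and timers are as in~\eqref{eq:H}, but a jump of timer $i$ now fills $e_i$ with the corresponding entries of an input $\delta$ (entries of agents outside the inter-cluster concerned are set to zero).
We only need that $\Vert e_i^+\Vert\leq\vert\delta\vert_\infty$.
Let $p_{\max}\coloneqq\lambda_{\max}(Q(b))$, and keep $\lambda=\mu/\alpha_2$.

\begin{theorem}\label{thm:ISS}
Suppose that $\mmat(\theta)<0$ for all $\theta\in\Theta$, and let $\kappa,\alpha$ be as in Theorem~\ref{thm:GES}.
Then $\kyb$ is ISS with respect to $\attr$: every solution pair $(\phi,\delta)$ satisfies, on its domain,
\begin{equation}\label{eq:ISS}
\vert\phi(t,j)\vert_\attr^2\leq\kappa^2\exp(-2\alpha(t+j))\vert\phi(0,0)\vert_\attr^2+\gamma^2\vert\delta\vert_\infty^2,\qquad
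\gamma^2\coloneqq\frac{p_{\max}N^\ast}{\alpha_1}\Big(1+\frac{1}{\lambda T_{\min}}\Big).
\end{equation}
\hfill$\triangle$
\end{theorem}

\begin{proof}
We may assume that $\omega\coloneqq p_{\max}\vert\delta\vert_\infty^2$ is finite.
The estimates on $V$ and $s$ in the previous proof persist, except that now $V^+\leq V+\omega$.
Put $k\coloneqq N^\ast/(\lambda T_{\min})$ and $Y\coloneqq V-\omega(s+k)$. Then
\[
\dot Y\leq-\lambda V+\omega N^\ast/T_{\min}=-\lambda(V-\omega k)\leq-\lambda Y,\qquad
Y^+\leq V+\omega-\omega(s+1+k)=Y.
\]
Thus $U\coloneqq\max\{Y,0\}$ is nonnegative and locally Lipschitz, with $\dot U\leq-\lambda U$ almost everywhere and $U^+\leq U$.
These are the only properties of $V$ used in~\eqref{eq:flow} and~\eqref{eq:jump}, so $\exp(2\alpha(t+j)-cs)U$ is nonincreasing along $\phi$.
Since $U\leq V$, it follows that
\[
U(\phi(t,j))\leq\alpha_2\exp(cN^\ast)\exp(-2\alpha(t+j))\vert\phi(0,0)\vert_\attr^2.
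\]
Combining this with $\alpha_1\Vert z\Vert^2\leq V\leq U+\omega(N^\ast+k)$ proves~\eqref{eq:ISS}.
\end{proof}

\begin{remark}
The bound in~\cite[Theorem~2]{ZP} is twice the larger of the transient term in~\eqref{eq:GES} and $\kappa_2\vert\delta\vert_\infty$, where
\[
\kappa_2^2=\frac{p_{\max}N^\ast}{\alpha_1}\Big(1+\frac{1}{1-\exp(-\lambda T_{\min})}\Big).
\]
As $1-\exp(-v)<v$ for $v>0$, we have $\gamma<\kappa_2$.
So~\eqref{eq:ISS} implies that bound, with $\sqrt2$ in place of $2$.
The displayed bounds of~\cite{ZP} have the norm of $\phi(0,0)$ in place of $\vert\phi(0,0)\vert_\attr$; that form also follows, because $0\in\attr$.
\end{remark}

\section{Discussion}\label{sec:disc}
The function $s$ yields two further facts, neither of which was needed above.

First, $j-s-N^\ast t/T_{\min}$ is unchanged by jumps and nonincreasing during flows.
Hence $j\leq N^\ast(1+t/T_{\min})$ along every solution, which rules out Zeno behavior.
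This is the lower bound on $t$ in~\cite[Lemma~3]{ZP}.
The upper bound $t\leq j\max_ib_i/N^\ast$ stated in that lemma fails when $j=0$ and $t>0$, but neither theorem depends on it.

Second, each timer may be saturated at its own level.
Take $s=\sum_i\min\{\theta_i/a_i,1\}$ and $\nu\coloneqq\sum_i1/a_i$.
Then $0\leq s\leq N^\ast$ and $s^+=s+1$ as before, while $\dot s\geq-\nu$.
Under the hypothesis of Theorem~\ref{thm:GES}, the same proof with $c=\lambda/(1+\nu)$ gives~\eqref{eq:GES} with $2\alpha=c$ and $\kappa^2=(\alpha_2/\alpha_1)\exp(cN^\ast)$.
Optimizing $\varepsilon$ in Theorem~\ref{thm:GES} gives $2\alpha=\lambda/(1+N^\ast/T_{\min})$, which is strictly smaller unless all $a_i$ are equal.

\section{Conclusion}
When the matrix inequality of Zegers and Phillips holds for all timer values, both their stability theorem and their robustness theorem follow from pointwise estimates on a quadratic form and on a sum of saturated timers.
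The argument applies to any linear flow whose error blocks are reset by countdown timers as in~\eqref{eq:H}, provided the same inequality holds.
How to verify the inequality, or to design gains that satisfy it, is a separate question not addressed here.

\begin{thebibliography}{99}
\bibitem{ZP} F.~M. Zegers, S.~Phillips, Consensus over clustered networks using intermittent and asynchronous output feedback, arXiv:2408.11752 (2024).
\bibitem{GST} R.~Goebel, R.~G. Sanfelice, A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}, Princeton University Press, 2012.
\bibitem{FGST} F.~Ferrante, F.~Gouaisbaut, R.~G. Sanfelice, S.~Tarbouriech, $\mathcal{L}_2$ state estimation with guaranteed convergence speed in the presence of sporadic measurements (extended version), arXiv:1811.01465 (2018).
\bibitem{LPS} Y.~Li, S.~Phillips, R.~G. Sanfelice, Robust distributed estimation for linear systems under intermittent information, IEEE Trans. Automat. Control 63 (2018) 973--988.
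\bibitem{HM} J.~P. Hespanha, A.~S. Morse, Stability of switched systems with average dwell-time, in: Proc. IEEE Conf. Decision and Control, 1999, pp.~2655--2660.
\bibitem{CTG} C.~Cai, A.~R. Teel, R.~Goebel, Smooth Lyapunov functions for hybrid systems, Part II: (Pre)asymptotically stable compact sets, IEEE Trans. Automat. Control 53 (2008) 734--748.
\bibitem{LNT} D.~Liberzon, D.~Ne\v{s}i\'c, A.~R. Teel, Lyapunov-based small-gain theorems for hybrid systems, IEEE Trans. Automat. Control 59 (2014) 1395--1410.
\bibitem{MYL} A.~Mironchenko, G.~Yang, D.~Liberzon, Lyapunov small-gain theorems for networks of not necessarily ISS hybrid systems, Automatica 88 (2018) 10--20.
\bibitem{CMI} G.~Casadei, L.~Marconi, A.~Isidori, About synchronization of homogeneous nonlinear agents over switching networks, arXiv:1409.4234 (2014).
\bibitem{TFZ} A.~R. Teel, F.~Forni, L.~Zaccarian, Lyapunov-based sufficient conditions for exponential stability in hybrid systems, IEEE Trans. Automat. Control 58 (2013) 1591--1596.
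\bibitem{CT} C.~Cai, A.~R. Teel, Characterizations of input-to-state stability for hybrid systems, Systems Control Lett. 58 (2009) 47--53.
\end{thebibliography}

\end{document}
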